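# A short proof of stationarity for the Andersson–Henrion algorithm for core arrays in N-way PCA

Claude

*Autonomous unpublished manuscript*

**Abstract**

Andersson and Henrion (1999) maximize a function of $N$ orthogonal matrices by updating one matrix at a time from a singular value decomposition of its partial derivative. Their main theorem concerns a continuously differentiable function that is convex in each matrix. It states that an accumulation point of the iterates is stationary if every partial derivative there has distinct positive singular values. We prove this in two short steps. First, the transposed change of a matrix, multiplied by the derivative used in its update, tends to zero. Second, this one limit gives stationarity in the current matrix and, after cancelling the derivative, lets the argument pass to the next. The proof needs no description of trace maximizers, no uniqueness theorem for matrix decompositions and no second subsequence. It only requires the first $N-1$ partial derivatives to be invertible at the accumulation point. The result covers body diagonality, slice diagonality and the variance-of-squares written as a sum of fourth powers. An example shows that the last qualification cannot be omitted.

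*Keywords:* N-way principal component analysis; Core array; Orthogonal transformation; Partial convexity; Stationary point

## 1. Introduction

The model of Tucker (1966) describes a multi-way data array by component matrices and a small core array $C^0$. Orthogonal transformations $P_1,\dots,P_N$ of the components leave the fit unchanged, provided that $C^0$ is replaced by the array $C$ with

$$\operatorname{vec} C=(P_1^{\mathrm T}\otimes\cdots\otimes P_N^{\mathrm T})\operatorname{vec} C^0. \tag{1}$$

This freedom can be used to make the core easier to interpret. Andersson and Henrion (1999) gave a general algorithm for the purpose. Their Theorem 1 shows that its nondegenerate accumulation points are stationary when the criterion is continuously differentiable and partially convex.

Two kinds of argument have been used for results of this type. The first follows the pattern of Zangwill (1969). One extracts a further subsequence along which the successors of the iterates converge, and identifies the two limits by uniqueness of the solution of a subproblem. The original proof is of this kind. So are the recent proofs of Li et al. (2026a,b) for block-diagonality criteria, where a rank condition on the first $N-1$ derivatives is already shown to suffice. See also Peng and Vidal (2023) for block methods on manifolds.

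The second kind bounds the increase of the criterion from below by the squared step length times half the smallest singular value of the derivative. That singular value must then be kept away from zero. Li and Zhang (2019) use such a bound for general partially convex criteria, under a lower bound on the singular values at every iteration. Yang (2019) treats accumulation points of full rank in orthogonal tensor approximation; see also Hu and Ye (2023).

The present proof works with the product of the step and the derivative. This product tends to zero along the whole sequence without any rank assumption, and nondegeneracy is needed only to cancel an invertible factor. Sections 2 and 3 fix the criteria and the algorithm. Section 4 contains the complete proof and compares it with the earlier ones. Section 5 gives the example for the variance-of-squares and is not used in the proof.

## 2. Criteria of core simplicity

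Three criteria are named in the original theorem. Body diagonality (Kiers, 1992) and slice diagonality (Kroonenberg, 1983) are defined, for cores of suitable order, by

$$\sum_i C_{i,\dots,i}^2 \qquad\text{and}\qquad \sum_{i,j} C_{i,\dots,i,j}^2. \tag{2}$$

The variance-of-squares (Henrion and Andersson, 1999) is

$$\sum_{i_1,\dots,i_N}\bigl(C_{i_1,\dots,i_N}^2-\bar C\bigr)^2, \tag{3}$$

where $\bar C$ is the mean of the $p$ squared entries of $C$. For orthogonal $P_i$, this mean equals the corresponding mean $c$ of $C^0$. On the feasible set, (3) therefore agrees with

$$\sum_{i_1,\dots,i_N} C_{i_1,\dots,i_N}^4-pc^2. \tag{4}$$

A function of $P_1,\dots,P_N$ is called *partially convex* if it is convex in each matrix separately. The expressions (2) and (4) are convex polynomials in $C$, and $C$ is linear in each $P_i$ by (1). As functions of the $P_i$, they are thus continuously differentiable and partially convex.

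Andersson and Henrion justify the convexity of the variance-of-squares by the invariance of $\bar C$, which leads to (4), and we use the criterion in that form. The choice matters because the algorithm differentiates in the space of all matrices, where (3) and (4) differ.

## 3. The algorithm for orthogonal transformations

Let $\mathcal O(n)$ be the set of orthogonal matrices of order $(n,n)$. We write $\langle X,Y\rangle=\operatorname{tr}X^{\mathrm T}Y$ and $\|X\|^2=\langle X,X\rangle$. Let $v$ be a differentiable real function of $N$ square matrices of orders $n_1,\dots,n_N$. The problem is

$$\max\{v(\mathbf P)\mid \mathbf P=(P_1,\dots,P_N)\in S\},\qquad S=\mathcal O(n_1)\times\cdots\times\mathcal O(n_N).$$

A point $\mathbf P\in S$ is *stationary* if it satisfies the Lagrange conditions $\partial v/\partial P_i=2P_i\Lambda_i$ with symmetric matrices $\Lambda_i$. After multiplication by $P_i^{\mathrm T}$, these say that

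$$P_i^{\mathrm T}\frac{\partial v}{\partial P_i}(\mathbf P)\quad\text{is symmetric for } i=1,\dots,N. \tag{5}$$

The point is *nondegenerate* if each matrix $(\partial v/\partial P_i)(\mathbf P)$ has pairwise distinct, positive singular values. In particular, all these matrices are then invertible.

**Algorithm 1** (Andersson and Henrion, 1999). Start from $\mathbf P^0\in S$. For $k=1,2,\dots$, and within each $k$ for $i=1,\dots,N$, perform the following update.

1. Evaluate $G_i^k:=\dfrac{\partial v}{\partial P_i}(P_1^k,\dots,P_{i-1}^k,P_i^{k-1},\dots,P_N^{k-1})$.
2. Choose $U,V\in\mathcal O(n_i)$ such that $UG_i^kV=D$ is diagonal and nonnegative.
3. Set $P_i^k:=U^{\mathrm T}V^{\mathrm T}$.

The original version starts from identity matrices and orders the diagonal of $D$. We allow any start and any choice in step 2. The stopping test is omitted, since the theorem concerns the infinite sequence $\mathbf P^k$. By construction,

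$$(P_i^k)^{\mathrm T}G_i^k=VDV^{\mathrm T}\quad\text{is symmetric.} \tag{6}$$

## 4. Convergence of the algorithm

We begin with a limit relation that requires no nondegeneracy.

**Lemma 1.** *If $v$ is continuously differentiable and partially convex, then for each $i$,*

$$(P_i^k-P_i^{k-1})^{\mathrm T}G_i^k\to0\qquad(k\to\infty).$$

**Proof.** For a single update, write $P=P_i^{k-1}$, $Q=P_i^k$ and $G=G_i^k$, and let $\delta$ be the resulting change of $v$. With $A:=D^{1/2}U$ we have $G=U^{\mathrm T}DV^{\mathrm T}=A^{\mathrm T}AQ$. Convexity in the $i$th matrix and the equality $\|AP\|=\|AQ\|$ give

$$\delta\ \ge\ \langle G,Q-P\rangle=\langle AQ,\,AQ-AP\rangle=\tfrac12\|A(Q-P)\|^2. \tag{7}$$

So no update decreases $v$. Since $v$ is bounded on the compact set $S$, we get $\delta\to0$, and hence $A(Q-P)\to0$. The derivative is also bounded on $S$, so $\|AQ\|^2=\langle G,Q\rangle$ stays bounded. Therefore

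$$(Q-P)^{\mathrm T}G=[A(Q-P)]^{\mathrm T}AQ\to0.\qquad\square$$

The main result now follows by passing once through the $N$ matrices.

**Theorem 1.** *Let $v$ be continuously differentiable and partially convex, and let $\mathbf P^*$ be an accumulation point of the iterates of Algorithm 1. Put $G_i^*:=(\partial v/\partial P_i)(\mathbf P^*)$. If $G_1^*,\dots,G_{N-1}^*$ are invertible, then $\mathbf P^*$ is stationary. In particular, every nondegenerate accumulation point is stationary.*

**Proof.** All limits are taken along one fixed sequence of indices $k$ with $\mathbf P^{k-1}\to\mathbf P^*$. We treat $i=1,\dots,N$ in turn, under the induction hypothesis that $P_j^k\to P_j^*$ for all $j<i$. For $i=1$ this hypothesis is empty.

By the hypothesis, the point at which $G_i^k$ is evaluated tends to $\mathbf P^*$, so $G_i^k\to G_i^*$. Since $P_i^{k-1}\to P_i^*$, Lemma 1 yields

$$(P_i^k)^{\mathrm T}G_i^k\ \to\ (P_i^*)^{\mathrm T}G_i^*. \tag{8}$$

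The left-hand side is symmetric by (6), and hence so is the limit. This is condition (5) for the index $i$.

If $i<N$, then $G_i^k$ is eventually invertible and $(G_i^k)^{-1}\to(G_i^*)^{-1}$. Multiplying (8) from the right by these inverses gives $P_i^k\to P_i^*$, which completes the induction step. $\square$

The hypotheses on $v$ were verified in Section 2 for the three criteria, so we obtain:

**Corollary 1.** *Apply Algorithm 1 to body diagonality, slice diagonality or the variance-of-squares in the form (4). Then every accumulation point at which the first $N-1$ partial derivatives are invertible is stationary.*

Several ingredients of the proof are known. The ascent by convexity is that of Andersson and Henrion (1999, Lemma 2); see also Journée et al. (2010). The identity in (7) appears, written in singular vectors, in the proof of Lemma 4.2 of Yang (2019), and an identity of the same kind underlies the error bound of Hu and Ye (2023). Induction over the blocks is standard for cyclic methods (Bertsekas, 1999, Section 2.7).

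The simplification lies in passing from (7) to (8) and using (8) for both the conclusion and the induction step. Compared with the first kind of proof in Section 1, this removes three things:

- the characterization of all orthogonal maximizers of a linear function;
- the second accumulation point, with the comparison of the two limits;
- the uniqueness theorem for the singular value or polar decomposition.

Compared with the second kind, it removes the estimate of the step length and the control of smallest singular values along the iterates. It also allows $G_N^*$ to be singular, a case in which that estimate degenerates.

Our cancellation uses that the matrices are square, as they are in the original theorem. The later papers cited above also treat rectangular matrices and convergence of the whole sequence, which we do not address.

## 5. A three-way example for the variance-of-squares

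Section 3.2 of Andersson and Henrion (1999) computes the derivative of the variance-of-squares from (3) rather than (4). We show that, with this derivative, a nondegenerate accumulation point need not be stationary. Thus the use of (4) in Corollary 1 is not a limitation of our proof.

Take the symmetric core $C^0$ of order $(2,2,2)$ with

$$C^0_{111}=\sqrt{18},\qquad C^0_{122}=C^0_{212}=C^0_{221}=\sqrt3,\qquad C^0_{222}=\sqrt5,$$

and all other entries zero. Its mean squared entry is $4$. Let $w(\mathbf P)$ be the function defined by (1) and (3). The deviations from $\bar C$ sum to zero, so the derivative on $S$ is the same whether $\bar C$ is held fixed or allowed to vary. At $(I,I,I)$, the $(r,s)$ entry of $\partial w/\partial P_1$ is

$$4\sum_{j,m}C^0_{rjm}\,C^0_{sjm}\bigl((C^0_{sjm})^2-4\bigr).$$

By the symmetry of the core, all three partial derivatives at this point equal

$$4\begin{pmatrix}249&\sqrt{15}\\-\sqrt{15}&-1\end{pmatrix}=JH,\qquad J=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad H=4\begin{pmatrix}249&\sqrt{15}\\ \sqrt{15}&1\end{pmatrix}.$$

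The matrix $H$ is positive definite and is not a multiple of $I$, so its two eigenvalues are positive and distinct.

Replacing any $P_i$ by $P_iJ$ only changes signs of core entries and leaves $w$ unchanged. Differentiating this invariance shows that, at every $\mathbf P\in\{I,J\}^3$,

$$\frac{\partial w}{\partial P_i}(\mathbf P)=JHP_i=(JP_i)(P_iHP_i). \tag{9}$$

For an invertible derivative $G$, step 3 of Algorithm 1 returns $G(G^{\mathrm T}G)^{-1/2}$. In (9), the factor $JP_i$ is orthogonal and $P_iHP_i$ is positive definite. Each update therefore replaces $P_i$ by $JP_i$.

Starting from the identities, the iterates alternate between $(I,I,I)$ and $(J,J,J)$. Both points are nondegenerate, because the singular values of (9) are the eigenvalues of $H$. Neither is stationary, because the matrices in (5) are $JH$ and $HJ$, respectively, and these are not symmetric.

## References

Andersson, C.A., Henrion, R., 1999. A general algorithm for obtaining simple structure of core arrays in N-way PCA with application to fluorometric data. Comput. Statist. Data Anal. 31, 255–278.

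Bertsekas, D.P., 1999. Nonlinear Programming, 2nd ed. Athena Scientific, Belmont, MA.

Henrion, R., Andersson, C.A., 1999. A new criterion for simple-structure transformations of core arrays in N-way PCA. Chemom. Intell. Lab. Syst. 47, 189–204.

Hu, S., Ye, K., 2023. Linear convergence of an alternating polar decomposition method for low rank orthogonal tensor approximations. Math. Program. 199, 1305–1364.

Journée, M., Nesterov, Y., Richtárik, P., Sepulchre, R., 2010. Generalized power method for sparse principal component analysis. J. Mach. Learn. Res. 11, 517–553.

Kiers, H.A.L., 1992. TUCKALS3 core rotations and constrained TUCKALS modelling. Statist. Appl. 4, 659–667.

Kroonenberg, P.M., 1983. Three Mode Principal Component Analysis: Theory and Applications. DSWO Press, Leiden.

Li, J., Zhang, S., 2019. Polar decomposition based algorithms on the product of Stiefel manifolds with applications in tensor approximation. arXiv:1912.10390.

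Li, R.-C., Wang, L., Yang, M., 2026a. An NPDo approach for tensor block-diagonalization. arXiv:2605.12932.

Li, R.-C., Wang, L., Yang, M., 2026b. An NPDo approach for principal joint SVD-type block diagonalization. arXiv:2605.09202.

Peng, L., Vidal, R., 2023. Block coordinate descent on smooth manifolds: convergence theory and twenty-one examples. arXiv:2305.14744.

Tucker, L.R., 1966. Some mathematical notes on three-mode factor analysis. Psychometrika 31, 279–311.

Yang, Y., 2019. The epsilon-alternating least squares for orthogonal low-rank tensor approximation and its global convergence. arXiv:1911.10921.

Zangwill, W.I., 1969. Nonlinear Programming. Prentice-Hall, Englewood Cliffs, NJ.
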